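# Off-grid recovery guarantees for multifrequency chirp radar: the sample threshold for Poisson scenes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A radar that transmits frequency-shifted copies of one chirp can cover a wide band while its receiver only dechirps and samples uniformly at a low rate. This paper determines how many samples per target such a radar needs when there is no delay grid. The targets form a Poisson process of known law, with no minimum separation and on average fewer than one target per two range resolution cells. Each has $q=3$ real parameters (delay and complex amplitude), or $q=4$ when every chirp leaves from its own antenna and the angle is also unknown. Let the number $M$ of complex samples and the mean number $K$ of targets grow in proportion to the number $N$ of delay bins. If $M/K>q/2$ and the noise is low, one receive channel reproduces, in local distribution, the data of a Nyquist-rate, full-aperture radar whose signal-to-noise ratio is multiplied by any factor below $1-qK/(2M)$. The number of tones and the ratio of pulse length to range swath tend to infinity, but may do so arbitrarily slowly. The receiver uses $O(N\log N)$ operations per tone. If $M/K<q/2$, no sensor with bounded echo energy per bin has mean squared error proportional to the noise variance. The threshold for stable ranging is therefore $3/2$ samples per target, below the two used by Prony's method.

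**Index Terms**—Compressive sensing, off-grid recovery, spatial coupling, linear frequency modulated waveform, radar.

## I. Introduction

The range resolution of a radar is set by its bandwidth, and a conventional receiver samples at a rate to match. Stretch processing lowers the rate by mixing the echo of a linear chirp with a reference chirp, which turns each delay into a beat frequency. It still collects one sample for each of the $N$ delay bins, however few targets are present.

The radar analyzed by Sugavanam and Ertin [1] transmits $N_c$ copies of a narrow chirp at random offsets across a wide band, and takes $M<N$ uniform samples after stretch processing. Each target produces $N_c$ aliased beat tones whose phases carry the wideband information. The main theorem of [1] recovers $K$ targets placed at random on the delay grid from order $K\log^2N$ samples, with $N_c$ a fixed fraction of $N$. That paper closes by proposing to radiate each chirp from its own antenna, so that angle is measured too.

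Real targets do not sit on a grid or keep their distance from one another. A designer then needs to know how many samples each target costs, and how much signal-to-noise ratio (SNR) is lost against a Nyquist-rate radar. We study these questions for Poisson scenes of known law and moderate density, with $K$ and $M$ proportional to $N$, at low noise.

- Stable recovery has a sharp threshold at one real sample per real parameter. This is $M/K=3/2$ for range, and $M/K=2$ for range and angle with one chirp per transmitter and one receive channel.
- Above the threshold, the receiver can synthesize the data of a Nyquist-rate radar while keeping any fraction of its SNR below $1-qK/(2M)$. This factor does not depend on how far below the Nyquist rate the converter runs.

Two changes to the waveform of [1] are needed. The tone frequencies are taken off the grid, which lets the tones act like independent random projections. Their aliases are also confined to a short arc, which makes the sensing operator banded in beat frequency. One end of the swath is then oversampled, and decoding spreads from that end to the other.

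### Notation and Preliminaries

We write $e(t)=\exp(2\pi\mathrm jt)$ and $\hat\varphi(f)=\int\varphi(t)e(-ft)\,dt$. The distance from $\xi$ to $n\mathbb Z$ is $|\xi|_n$. The letters $Z,Z'$ denote arrays of independent $\mathcal{CN}(0,1)$ variables, independent of everything else. Constants $C,c>0$ may depend on the fixed parameters, but never on $N$, $N_c$ or the sampling period $Q$.

### A. Relation to other works

**Table I.** Sample counts for $K$ targets.

| Measurements | Targets | Samples | Guarantee | Reference |
|---|---|---|---|---|
| Multitone chirp, $N_c\propto N$ | on grid, random | $O(K\log^2N)$ | support, in noise | [1] |
| Random Fourier | off grid, separated | $O(K\log K\log N)$ | exact, noiseless | [3] |
| Gaussian | off grid, separated | $O(K\log N)$ | exact, noiseless | [4] |
| Scaled Gaussian | off grid | $O(K\log^2N)$ | exact, robust to noise | [5] |
| Consecutive Fourier | off grid | $2K$ | exact, noiseless | [7] |
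| Consecutive Fourier | off grid, generic | above $3K/2$ | uniqueness | [8] |
| Coupled Gaussian | on grid, known law | $(1+o(1))K$ | error $O(\sigma^2)$ | [13] |
| Multitone chirp, $N_c\to\infty$ at any rate | off grid, Poisson | $(q/2+o(1))K$ | error $O(\sigma^2)$, explicit SNR loss | This paper |

Table I lists the closest results. The first five rows recover every target and allow $K=o(N)$, so ours does not imply them. Sugavanam, Baskar and Ertin [2] extend [1] to antenna arrays and to estimation in the continuum. Wu et al. [6] give a fast algorithm for the setting of [5], with further logarithmic factors. The count $3K/2$ appears as a noiseless uniqueness condition in Wax and Ziskind [8]. Ben-Haim, Michaeli and Eldar [9] relate the parameter count to a Cramér–Rao bound. We know of no earlier published scheme that reaches this count for unseparated targets with a fast receiver and bounded noise amplification.

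On a grid, Wu and Verdú [10] identified the threshold for stable recovery and a loss factor of the same form as ours. Spatial coupling [11], [12] reaches that threshold with independent Gaussian entries, as proved by Donoho, Javanmard and Montanari [13]. Javanmard and Montanari [14] proposed a physical version based on Gabor windows and supported it numerically.

Several of our tools are borrowed. The expansion of polynomial message passing over non-backtracking trees follows Bayati, Lelarge and Montanari [15]; see [16] for other structured matrices. The suppression of crossing pairings by random phases is in the spirit of Speicher [17]. Sliding-window denoisers were analyzed for Gaussian matrices in [18]. Lemma 3 is a case of threshold saturation [19], [20], reproved for completeness. Lemma 6 is a localized, quantitative form of the annihilating filter [7].

Section II gives the model, Section III the guarantees and Section IV the proofs. Section V concludes.

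## II. Signal model and problem statement

### A. Multi-frequency chirp model

Time is measured in units of $1/B$, where $B$ is the width of the band of tones. Delays lie in $[0,N)$, and $M=\lfloor\delta N\rfloor$ for a fixed $\delta\in(0,1)$. The design uses positive integers $N_c\le N$, $Q$ and $L$. Put

$$\kappa=\frac L{L+1},\qquad \lambda=\frac\kappa N,\qquad \alpha=\frac\lambda Q .$$

The $i$th chirp is

$$\frac{c_i}{\sqrt{MN_c}}\,e\!\left(f_it+\frac{\alpha t^2}2\right),\qquad f_i=\frac{\nu_i-\theta_i}Q, \tag{1}$$

radiated from position $p_i$. Here $c_i$ is uniform on the unit circle, $\nu_i$ on $\{1,\dots,Q\}$ and $\theta_i$ on $[0,1-\kappa]$. All of $c_i,\nu_i,\theta_i,p_i$ are independent and known to the receiver. We treat two cases together.

- *Range* ($q=3$). All $p_i=0$. We set $\mathcal H=\mathbb C$, with the single basis vector $b_0=1$.
- *Range and angle* ($q=4$). The $p_i$ are uniform on the normalized aperture $[0,1]$. We set $\mathcal H=L^2[0,1]$, with the orthonormal Legendre basis $b_0,b_1,\dots$.

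The receiver front end has an impulse response $\varphi$ with

$$|\varphi(t)|\le Ce^{-c|t|^{2/3}},\qquad \operatorname{supp}\hat\varphi\subset(\delta,1),\qquad \hat\varphi=1\text{ on an interval }J. \tag{2}$$

A Gevrey cutoff gives such a filter for any closed $J\subset(\delta,1)$. The passband lies inside the range that the band of tones covers throughout the sweep.

Target $j$ has delay $\Delta_j$, amplitude $\zeta_j$ and spatial frequency $\omega_j$, with $\omega_j=0$ if $q=3$. The range profile is the $\mathcal H$-valued function

$$x_\Delta=\sum_j\mathbf a_j\,\varphi(\Delta-\Delta_j),\qquad \mathbf a_j(p)=\zeta_j\,e(\omega_jp). \tag{3}$$

We write $x=(x_m)_{0\le m<N}$, and $x_{m,l}$ for the coefficient of $b_l$ in $x_m$. Mixing with $e(-\alpha t^2/2)$ and sampling at $t=kQ$, $0\le k<M$, gives

$$y_k=\frac1{\sqrt{MN_c}}\sum_{i=1}^{N_c}c_i\,e(-k\theta_i)\int x_\Delta(p_i)\,e\!\left(\frac{\alpha\Delta^2}2-(f_i+\lambda k)\Delta\right)d\Delta+w_k, \tag{4}$$

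with independent noise $w_k\sim\mathcal{CN}(0,\sigma^2)$.

A pulse about $\delta Q+3$ times as long as the swath suffices. Truncating (1) to $[-2N,MQ+N]$ changes the integrand only for $\Delta\notin[-N,2N]$, and the remainder in Lemma 1 absorbs the change.

### B. Target model

The delays form a Poisson process of intensity $\rho>0$ on $[\sqrt N,N-\sqrt N]$, and we put $K=\rho N$. The marks $\zeta_j$, or $(\zeta_j,\omega_j)$ if $q=4$, are i.i.d. with a bounded density. The $\omega_j$ are bounded and $|\zeta_j|$ has an exponential moment. As in [1], the phase of $\zeta_j$ is uniform and independent of the rest. Complex Gaussian amplitudes are an example.

We denote the scene by $\Pi$ and assume throughout that

$$2\rho<|J|. \tag{5}$$

Conditions (2) and (5) can be met together whenever $\delta+2\rho<1$. We put $d=q\rho/2$, so that $d/\delta$ is the limit of $qK/(2M)$. Bins in $[2\sqrt N,N-2\sqrt N]$ are called *bulk* bins.

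### C. Problem statement

The *reference radar with SNR $s$* views the same Poisson scene on the whole line and observes

$$u_{m,l}=x_{m,l}+Z_{m,l}/\sqrt s\qquad\text{for all }m,l. \tag{6}$$

For $s=\sigma^{-2}$ this is the matched filter output of an ideal Nyquist-rate, full-aperture radar with the energy normalization of (1) and the same noise per sample. Its least error per bin is

$$\operatorname{mmse}(s)=\mathbb E\|x_0-\mathbb E[x_0\mid u]\|^2\le\mathsf v:=\mathbb E\|x_0\|^2 .$$

For fixed $L$ and $\sigma$, we say that the radar (4) **attains SNR $s$** if the following holds for all $R_0$ and $\epsilon>0$. There is a receiver, possibly randomized, that computes $\hat u$ and $\hat x$ in $O(N_cN\log N)$ operations and has these properties as $N,N_c,Q\to\infty$ *at arbitrary relative rates*:

1. Along any sequence of bulk bins $m$, the targets within $R_0$ of $m$, recentered at $m$, and the values $(\hat u_{m+o,l})_{|o|,l\le R_0}$ converge jointly in law to their counterparts in (6).
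2. $\limsup N^{-1}\mathbb E\|\hat x-x\|^2\le\operatorname{mmse}(s)+\epsilon$.

Expectations are over the scene, the noise and the tones.

## III. Recovery guarantees

The receiver starts with a tapered Fourier transform. Let $n=\lfloor\kappa M\rfloor$. Let $h$ be a smooth real function supported in $[0,1/\kappa]$ with $\sum_{k\in\mathbb Z}h(t+k)^2=1$. For $0\le a<n$ put

$$Y_a=\frac{\sqrt M}n\sum_kh(k/n)\,e(ka/n)\,y_k,\qquad H(\xi)=\frac1n\sum_kh(k/n)\,e(k\xi/n).$$

Let $\xi_m=n\lambda m$, $n_0=n/(L+1)$ and $I_m=[\xi_m,\xi_m+n_0]\subset[0,n)$. Define

$$V_i(a,m)=c_i\,e(\alpha m^2/2-f_im)\,H(a-\xi_m-n\theta_i),$$

$$(V_ix)_a=\sum_mV_i(a,m)\,x_m(p_i),\qquad (V_i^\dagger z)_{m,l}=b_l(p_i)\sum_a\overline{V_i(a,m)}\,z_a .$$

**Lemma 1.**

(a) *We have $Y=N_c^{-1/2}\sum_iV_ix+W$ with $W\sim\mathcal{CN}(0,\sigma^2(M/n)I)$, up to a remainder whose moments all decay faster than any power of $N$.*

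(b) $|V_i(a,m)|\le C(1+|a-\xi_m-n\theta_i|_n)^{-4}$.

(c) *The average of $V_i(a,m)\overline{V_i(a',m')}$ over $\nu_i$ is zero unless $Q$ divides $m-m'$. The matrix $\Gamma_m(a,a')=\mathbb E\,V_i(a,m)\overline{V_i(a',m)}$ has entries $O(1/N)$, and*

$$\sum_{a,a'}\left|\Gamma_m(a,a')-n_0^{-1}\mathbf 1\{a=a'\in I_m\}\right|\le C/N .$$

A *denoiser of size $R$* is a map $\eta$ whose $m$th output lies in the span of $b_0,\dots,b_R$. Its coefficients are polynomials of degree at most $R$ in the $u_{m+o,l}$, $|o|,l\le R$, and their conjugates.

Given such denoisers $\eta_t$ and real diagonal matrices $D_t$, the receiver starts from $\hat x^0_{\setminus j}=0$ and iterates

$$u^t_{\setminus j}=\frac1{\sqrt{N_c}}\sum_{i\ne j}V_i^\dagger D_t\Big(Y-\frac1{\sqrt{N_c}}\sum_{k\ne i}V_k\hat x^t_{\setminus k}\Big),\qquad \hat x^{t+1}_{\setminus j}=\eta_t(u^t_{\setminus j}). \tag{7}$$

Here $i,k$ run over the tones and $0\le j\le N_c$. The value $j=0$ omits nothing and gives the outputs $u^t$ and $\hat x^{t+1}$. A sum with one term omitted is found by subtraction, and $V_i$ or $V_i^\dagger$ costs one chirp-$z$ transform and one FFT. An iteration therefore takes $O(N_cN\log N)$ operations.

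We compare $u^t$ with $\tilde u^t_{m,l}=\gamma_{t,m}x_{m,l}+\tau_{t,m}Z_{m,l}$, where $\psi_{0,m}=\mathbb E\|x_m\|^2$ and

$$\begin{aligned}
\gamma_{t,m}&=\operatorname{tr}(D_t\Gamma_m),\\
\tau_{t,m}^2&=\frac{\sigma^2M}n\operatorname{tr}(D_t\Gamma_mD_t)+\sum_{m'}\operatorname{tr}(D_t\Gamma_mD_t\Gamma_{m'})\,\psi_{t,m'},\\
\psi_{t+1,m}&=\mathbb E\|x_m-\eta_t(\tilde u^t)_m\|^2 .
\end{aligned}\tag{8}$$

**Lemma 2.** *Fix $t$, $R$ and a bound on the entries of $D_0,\dots,D_t$ and on the coefficients of the denoisers. Let $f$ be a fixed polynomial in $x_{m+o,l}$, $u_{m+o,l}$ and their conjugates, for $|o|,l\le R$. Let $\Xi$ be a function of the targets within $R$ of $m$, with $|\Xi|\le1$. Then, uniformly in $m$,*

$$\left|\mathbb E\,\Xi f(x,u^t)-\mathbb E\,\Xi f(x,\tilde u^t)\right|\le C\left(N_c^{-1}+Q^{-1}+N^{-1/2}\right).$$

For suitable $D_t$ and $\eta_t$, recursion (8) has a continuum limit. Put $\delta_L=\kappa^2\delta$ and $\sigma_L^2=\sigma^2/\kappa$. For a nonincreasing $\mathsf m:(0,\infty)\to[0,\mathsf v]$, let $\Psi_0=\mathsf v\mathbf 1_{[0,L]}$ and

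$$g_t(r)=\Big(\sigma_L^2+\frac1{\delta_L}\int_{r-1}^r\Psi_t\Big)^{-1},\qquad s_t(r)=\int_r^{r+1}g_t,\qquad \Psi_{t+1}=\mathsf m(s_t)\mathbf 1_{[0,L]}. \tag{9}$$

Let $s_*(\mathsf m)$ be the smallest global minimizer of

$$F_{\mathsf m}(s)=\int_0^s\mathsf m+\delta_L(\sigma_L^2s-\log s).$$

**Lemma 3.** *If $\mathsf m$ is continuous, then $\liminf_{t\to\infty}\min_{[0,L]}s_t\ge s_*(\mathsf m)$.*

The next lemma is where the number of parameters enters. It holds although a Poisson scene contains arbitrarily tight clusters.

**Lemma 4.** $\limsup_{s\to\infty}s\operatorname{mmse}(s)\le d$.

**Theorem 1 (any noise level).** *In the model of Section II, for every $L$ and $\sigma>0$, the radar attains every SNR $s<s_*(\operatorname{mmse})$.*

**Theorem 2 (above the threshold).** *In the model of Section II, let $\delta>d$ and $0<\Theta<1-d/\delta$. There are $L$ and $\sigma_0>0$ such that, for every $0<\sigma\le\sigma_0$, the radar attains SNR $\Theta/\sigma^2$. A receiver of the same complexity satisfies*

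$$\limsup_{N,N_c,Q\to\infty}N^{-1}\mathbb E\|\hat x-x\|^2\le d\sigma^2/\Theta .$$

**Theorem 3 (below the threshold).** *For the scenes of Section II, let $\delta<d$, $\delta/d<\gamma<1$ and $C_0>0$. There is $\sigma_1>0$ such that the following holds for $0<\sigma\le\sigma_1$. Let $y=\mathcal A(\Pi)+w\in\mathbb C^M$, where $\mathcal A$ is any map, chosen independently of $\Pi$ and $w$, with $\mathbb E\|\mathcal A(\Pi)\|^2\le C_0N$. Then every estimator based on $(y,\mathcal A)$ has*

$$\liminf_{N\to\infty}N^{-1}\mathbb E\|\hat x-x\|^2\ge\sigma^{2\gamma}.$$

### Discussion

By the uniform phases, the radar (4) meets the energy bound of Theorem 3 with $C_0=\rho\,\mathbb E|\zeta_j|^2\|\varphi\|_1^2$. Theorems 2 and 3 therefore show that it reaches the best possible threshold for bounded noise amplification. Above the threshold, ranging with two samples per target costs at most about 6 dB at low noise, and three samples per target cost at most about 3 dB.

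Any almost surely continuous local detector or estimator for the reference radar can be applied to $\hat u$. It has the same limiting false alarm rate, delay and angle error distribution, and ability to resolve close pairs.

For a given $\sigma$ and tolerance, $N_c$ and $Q$ can be fixed independently of $N$. If they grow with $N$, however slowly, one sequence of waveforms serves all $\sigma\le\sigma_0$.

The guarantees are averages and do not assert that every target is found. The proofs give no practical values for $\sigma_0$, $N_c$, $Q$ or the constant in the operation count, and we report no simulations. The variance $\sigma^2$ includes any thermal noise aliased by the converter, so noise folding is not undone. The threshold is optimal, but we do not claim that the factor $1-d/\delta$ is.

## IV. Proofs

### Proof of Lemma 1

The condition on $h$ gives

$$\frac1n\sum_kh(k/n)^2\,e(k(a-a')/n)=\mathbf 1\{a=a'\}, \tag{10}$$

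and hence the law of $W$. For (a) it remains to replace the integral in (4) by the sum over $\Delta=0,\dots,N-1$.

Take target $j$ and put $\Delta=\Delta_j+z$. Up to a factor of modulus $|\zeta_j|$, its integrand is $\varphi(z)e(\alpha z^2/2)e(-fz)$, where $f=f_i+\lambda k-\alpha\Delta_j\in[0,1+\delta]$. Expand $e(\alpha z^2/2)$ by Taylor's formula. As $\alpha\le1/N$, the remainder contributes an arbitrarily high power of $1/N$ to the integral and to the sum over $\Delta\in\mathbb Z$.

Each $z^{2l}\varphi(z)$ has spectrum in $(\delta,1)$, which contains no nonzero integer translate of $f$. By Poisson summation, the sum and the integral agree for these terms. Integers outside $[0,N)$ are at least $\sqrt N$ from every target and are negligible by (2). This proves (a).

Poisson summation also gives $H(\xi)=\sum_k\hat h(kn-\xi)$, which proves (b).

In (c), $\nu_i$ enters only through $e(-(m-m')\nu_i/Q)$, which gives the first claim. Next,

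$$n_0\Gamma_m(a,a')=\int_{I_m}H(a-\xi)\overline{H(a'-\xi)}\,d\xi .$$

This is bounded, and by (10) the integral over a full period is $\mathbf 1\{a=a'\}$. Thus $n_0\Gamma_m(a,a')-\mathbf 1\{a=a'\in I_m\}$ is, up to sign, the integral over whichever of $I_m$ and its complement does not contain $a$. Its absolute sum over $a'$ is at most $C(1+\operatorname{dist}(a,\partial I_m))^{-3}$, with distance taken modulo $n$. Summing over $a$ completes the proof. ∎

### Proof of Lemma 2

*Step 1: expansion over trees.* The iterates are polynomials of bounded degree in $Y$ and $\bar Y$, with coefficients bounded by a power of $N$. We may therefore drop the remainder in Lemma 1(a). Then

$$u^t_{\setminus j}=\sum_{i\ne j}\Big[\frac{V_i^\dagger D_tV_ix}{N_c}+\frac{V_i^\dagger D_tW}{\sqrt{N_c}}+\sum_{k\ne i}\frac{V_i^\dagger D_tV_k(x-\hat x^t_{\setminus k})}{N_c}\Big]. \tag{11}$$

Call these the *signal*, *noise* and *residual* terms. Expand $f$ into monomials, substitute (11), expand the denoisers, and repeat down to $\hat x^0=0$.

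The result is a sum over a bounded number of rooted trees. Their vertices are alternately *bins*, with an index $m_v$, and *channels*, with an index $a_v$. The root is the bin $m$, and all other indices are summed.

Each factor $u_{m_v+o,l}$, or its conjugate, at a bin $v$ produces a branch. The upper edge of the branch comes from $V^\dagger$ and leads to a channel. A noise branch ends there with a factor $W$. A signal or residual branch continues along a lower edge, coming from $V$, to a bin. This bin is a leaf in the signal case.

An edge $e$ has a tone $i_e$ and contributes $N_c^{-1/2}V_{i_e}(a_e,m_e)$ or its conjugate. Here $a_e$ is the index of its channel end, and $m_e$ is that of its bin end, plus the offset $o$ for an upper edge. Given the tones, all other factors have bounded moments of every order. The only constraint on the tones is:

> Two consecutive edges on a path from the root have the same tone if they form a signal branch, and different tones otherwise.

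Put $\beta_e=|a_e-\xi_{m_e}-n\theta_{i_e}|_n$, and call $\prod_e(1+\beta_e)^{-4}$ the *weight* of an assignment of indices. Apart from the power of $N_c$, the expected modulus of a term given the tones is at most $C$ times its weight.

The $\xi_m$ lie in $[0,\kappa n)$ with spacing bounded below. Summing from the leaves to the root therefore gives $\sum\prod_e(1+\beta_e)^{-2}\le C$. Hence, for all $\theta_i$ and all $A\ge0$,

$$\text{the assignments with }\textstyle\sum_e\beta_e\ge A\text{ have total weight at most }C(1+A)^{-2}. \tag{12}$$

*Step 2: reduction to pairings.* Partition the $E$ edges of a tree by tone. Averaging over the $c_i$ kills the term unless each class has equally many conjugated and unconjugated entries. A partition with $k$ classes arises from $N_c(N_c-1)\cdots(N_c-k+1)$ choices of tones, and the prefactor is $N_c^{-E/2}$.

By (12), up to $O(1/N_c)$ we are left with the sum over admissible *pairings* of the edges. Each has coefficient one and an independent tone for each pair. By Lemma 1(c) we may restrict to assignments in which $Q$ divides $m_e-m_{e'}$ for every pair $\{e,e'\}$.

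*Step 3: a lattice attached to a pairing.* Give each pair its own coordinate direction in $\mathbb Z^{E/2}$. Define points $\mathbf z_v$ by placing the root at $0$ and requiring that, on each edge, the channel end equal the bin end plus the unit vector of that edge's pair.

Let $\pi_v=\xi_{m_v}$ for a bin and $\pi_v=a_v$ for a channel. Let $\boldsymbol\theta$ list the $\theta$ values of the pairs. Adding along the path from $v$ to $v'$ gives

$$\left|\pi_v-\pi_{v'}-n\langle\mathbf z_v-\mathbf z_{v'},\boldsymbol\theta\rangle\right|_n\le C+\sum_e\beta_e . \tag{13}$$

If $\mathbf z_v\ne\mathbf z_{v'}$, then $n\langle\mathbf z_v-\mathbf z_{v'},\boldsymbol\theta\rangle$ has density at most $C/n$ modulo $n$. In that case (12) and (13) show that, for every $\xi$,

$$\text{the assignments with }|\pi_v-\pi_{v'}-\xi|_n\le1\text{ have expected total weight at most }C/N. \tag{14}$$

Suppose that the bin ends $v,v'$ of some pair have $\mathbf z_v\ne\mathbf z_{v'}$. Divisibility by $Q$ confines $\pi_v-\pi_{v'}$ to at most $2N/Q+1$ values. By (14), the pairing contributes $O(1/Q+1/N)$, and we discard it.

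In the remaining pairings, the two bin ends of each pair have the same $\mathbf z$. If $m_e\ne m_{e'}$ for some pair, then $|\xi_{m_e}-\xi_{m_{e'}}|_n\ge\min(n\lambda Q,n_0)$. By (12) and (13), such assignments also contribute $O(1/Q+1/N)$. We may thus impose $m_e=m_{e'}$ on every pair.

*Step 4: the remaining pairings are nested.* A signal branch is a pair by itself. Delete these branches and map the rest of the tree into the lattice by $\mathbf z$. Paired edges have the same image, so the image has at most one edge in each coordinate direction. A lattice cycle uses at least two edges in every direction that it uses. The image is therefore a tree.

Consecutive edges on a path from the root have different directions, so the image of that path never backtracks. The map therefore preserves depth. It follows that two paired edges have equal depth, and that either they descend from the same vertex or their parent edges are paired.

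Such a pairing is built recursively. The noise and residual branches at the root are matched in twos, of the same type and opposite conjugation, with corresponding edges paired. The end bins of two matched residual branches are merged, and the rule is repeated at the merged bin. Conversely, every pairing built this way is admissible and survives Step 3.

Group the scene and noise factors by the value of $\mathbf z$ at their vertices. By (14), the assignments in which two vertices with different $\mathbf z$ have $|\pi_v-\pi_{v'}|_n\le\sqrt N$ carry expected weight $O(N^{-1/2})$. In all other assignments, different groups involve different entries of $W$, and bins at least $\sqrt N-C$ apart.

By (2), discarding the targets farther than $\sqrt N/3$ from a bin changes its profile negligibly in every moment. After this truncation the groups are independent. So we may replace the expectation of the product by the product of the group expectations, at a total cost $O(N^{-1/2})$.

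*Step 5: summation.* We claim that the resulting sum is the expectation with $u^t$ replaced by $\tilde u^t$. We prove this by induction on $t$, for polynomials in $u$ with scene-dependent coefficients. Consider the branches at the root.

- A signal branch from $u_{m,l}$ contributes $\operatorname{tr}(D_t\Gamma_m)\,\mathbb E_p[b_l(p)x_m(p)]=\gamma_{t,m}x_{m,l}$.
- Matched branches from $u_{m,l}$ and $\bar u_{m'',l'}$ require $m''=m$. Averaging over their common antenna position gives $\mathbf 1\{l=l'\}$.
- Matched noise branches then contribute $(\sigma^2M/n)\operatorname{tr}(D_t\Gamma_mD_t)$.
- Matched residual branches ending at $m'$ contribute $\operatorname{tr}(D_t\Gamma_mD_t\Gamma_{m'})$ times the nested sum for $\mathbb E_p|x_{m'}(p)-\hat x^t_{m'}(p)|^2$. That sum is $\psi_{t,m'}$, directly if $t=0$ and by induction otherwise.

The last two contributions add up to $\tau_{t,m}^2$. Summing over the choice of signal branches and the matchings of the other branches is Wick's formula for $\gamma_{t,m}x_{m,l}+\tau_{t,m}Z_{m,l}$. ∎

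### Proof of Lemma 3

Write $s_*=s_*(\mathsf m)$ and $\Psi_*=\mathsf m(s_*)$. Stationarity of $F_{\mathsf m}$ gives $1/s_*=\sigma_L^2+\Psi_*/\delta_L$.

Run a comparison recursion in which $\Psi$ is held at $\Psi_*$ on $r<0$, and on $r\ge0$ starts at $\mathsf v$ and is updated to $\mathsf m(s_t)$. The update preserves order and fixes the constant $\Psi_*$. By induction, the comparison profiles dominate both $\Psi_t$ and $\Psi_*$, are nondecreasing in $r$, and are nonincreasing in $t$.

They converge to a fixed point $(\Psi,g,s)$, in which $g$ and $s$ are Lipschitz, nonincreasing, and equal to $s_*$ on $r\le-1$. Both tend to a common limit $s_\infty\le s_*$ at $+\infty$. Also $\Psi\le\mathsf m(s)$ everywhere.

Let $\Phi(r)=\int_{r-1}^r\Psi(z)g(z+1)\,dz$. Almost everywhere,

$$\Phi'=\Psi s'+g(r)\big(\Psi(r)-\Psi(r-1)\big)=\Psi s'-\delta_L(\log g)'\ge\mathsf m(s)s'-\delta_L(\log g)' .$$

The limits of $\Phi$ at $-\infty$ and $+\infty$ are $\delta_L(1-\sigma_L^2s_*)$ and $\delta_L(1-\sigma_L^2s_\infty)$. Integrating gives

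$$\delta_L\sigma_L^2(s_*-s_\infty)\ge-\int_{s_\infty}^{s_*}\mathsf m+\delta_L\log\frac{s_*}{s_\infty}.$$

This says that $F_{\mathsf m}(s_\infty)\le F_{\mathsf m}(s_*)$. As $s_*$ is the smallest minimizer, $s_\infty=s_*$, and so $s\equiv s_*$. Finally, $\min_{[0,L]}s_t$ is at least the comparison value of $s_t$ at $r=L$, which tends to $s_*$. ∎

### Proof of Lemma 4

Fix $\epsilon\in(0,1)$. We split the observation (6) by the standard device

$$u^{(1)}=u+\sqrt{\frac{1-\epsilon}{\epsilon s}}\,Z',\qquad u^{(2)}=u-\sqrt{\frac\epsilon{(1-\epsilon)s}}\,Z'.$$

These are reference observations with independent noises and SNRs $\epsilon s$ and $(1-\epsilon)s$.

Apply Lemma 6 of the Appendix to $u^{(1)}$, obtaining a profile $x'$ and a real subspace $\mathcal T$. Let $\mathcal P$ be the real orthogonal projection onto $\mathcal T$. On the bins $2G\le m<\ell-2G$, estimate $x$ by $x'+\mathcal P(u^{(2)}-x')$. Since $\mathcal T$ is independent of the noise in $u^{(2)}$, the mean squared error is

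$$\mathbb E\|(I-\mathcal P)(x-x')\|^2+\frac{\mathbb E\dim\mathcal T}{2(1-\epsilon)s}.$$

Here $\mathbb E\dim\mathcal T\le q\rho\ell=2d\ell$. The event in Lemma 6(b) contributes at most $s^{-2+o(1)}$ to the first term. By Lemma 6(a) and Cauchy–Schwarz, its complement contributes at most $C_\epsilon\,\ell\,(\Lambda/s)\,\ell^{-1}=o(\ell/s)$.

By stationarity, the total error is at least $(\ell-4G)\operatorname{mmse}(s)$. Since $G=o(\ell)$, we get $\limsup s\operatorname{mmse}(s)\le d/(1-\epsilon)$. Let $\epsilon\to0$. ∎

### Proof of Theorem 1

Let $\mathsf m_R$ and $\eta^{(s)}$ be as in Lemma 5. As $R\to\infty$, $F_{\mathsf m_R}\to F_{\operatorname{mmse}}$ locally uniformly. The minimizers of $F_{\mathsf m_R}$ lie in $[(\sigma_L^2+\mathsf v/\delta_L)^{-1},\sigma_L^{-2}]$, so their limit points minimize $F_{\operatorname{mmse}}$.

We can therefore fix $R\ge R_0$ with $s_*(\mathsf m_R)>s$ and $\mathsf m_R(s)\le\operatorname{mmse}(s)+\epsilon$. Run (9) with $\mathsf m=\mathsf m_R$. By Lemma 3 there is $T$ with $s_T>s$ on $[0,L]$.

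Put $r_m=\xi_m/n_0=Lm/N$ and $D_t=\operatorname{diag}(g_t(a/n_0))$. At bin $m$, let $\eta_t$ divide its input window by $s_t(r_m)$ and apply $\eta^{(s_t(r_m))}$. Within $R$ of either end, let it return zero. All entries and coefficients are bounded.

By Lemma 1(c), up to errors $O(1/N)$,

$$\gamma_{t,m}=\frac1{n_0}\sum_{a\in I_m}g_t\Big(\frac a{n_0}\Big),\qquad
\tau_{t,m}^2=\frac1{n_0}\sum_{a\in I_m}g_t\Big(\frac a{n_0}\Big)^2\Big[\frac{\sigma^2M}n+\frac1{n_0}\sum_{m':\,a\in I_{m'}}\psi_{t,m'}\Big].$$

Suppose that the $\psi_{t,m}$ are bounded and that $\psi_{t,m}-\Psi_t(r_m)\to0$ uniformly in the bulk. This holds at $t=0$, since bulk profiles differ negligibly from those of the scene on the whole line.

As $Ln_0/N\to\delta_L$ and $\sigma^2M/n\to\sigma_L^2$, the bracket is $1/g_t(a/n_0)+o(1)$. Hence $\gamma_{t,m}$ and $\tau_{t,m}^2$ both equal $s_t(r_m)+o(1)$, uniformly. Since $s_t$ is continuous, the window of $\tilde u^t/s_t(r_m)$ around a bulk bin is asymptotically a reference observation with SNR $s_t(r_m)$. The supposition therefore holds at $t+1$.

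Take $\hat x=\hat x^{T+1}$. By Lemma 2, its error at a bulk bin is $\mathsf m_R(s_T(r_m))+o(1)\le\mathsf m_R(s)+o(1)$, and its error elsewhere is bounded. This is property 2.

For property 1 take

$$\hat u_{m,l}=\frac{u^T_{m,l}}{s_T(r_m)}+\Big(\frac1s-\frac1{s_T(r_m)}\Big)^{1/2}Z'_{m,l}.$$

By Lemma 2, the moments of a bulk window of $\hat u$, weighted by any bounded function of the nearby targets, converge to those of (6). The limit has an exponential moment, so it is determined by its moments. This gives joint convergence in law. ∎

### Proof of Theorem 2

Choose $\Theta_1\in(\Theta,1-d/\delta)$. Then choose $d_1>d$ and $L$ with

$$d_1/\Theta_1<d/\Theta,\qquad \kappa(1-d_1/\delta_L)>\Theta_1 .$$

By Lemma 4 there is $s_0$ with $\operatorname{mmse}(s)\le d_1/s$ for $s\ge s_0$. Put $\bar s=(1-d_1/\delta_L)/\sigma_L^2$, which exceeds $\Theta_1/\sigma^2$, and write $F=F_{\operatorname{mmse}}$.

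Almost everywhere on $(s_0,\bar s)$ we have $F'(s)\le\delta_L\sigma_L^2-(\delta_L-d_1)/s<0$. On $(0,s_0]$ we have $F\ge-\delta_L\log s_0$. Also $F(\bar s)\le C-(\delta_L-d_1)\log\bar s$ with $C$ independent of $\sigma$, and this tends to $-\infty$ as $\sigma\to0$.

Hence $s_*(\operatorname{mmse})\ge\bar s$ for small $\sigma$. Theorem 1 then applies with $s=\Theta/\sigma^2$ and with $s=\Theta_1/\sigma^2$. The error bound follows from $\operatorname{mmse}(\Theta_1/\sigma^2)\le d_1\sigma^2/\Theta_1<d\sigma^2/\Theta$. ∎

### Proof of Theorem 3

Let $s=\sigma^{-2\gamma}$, and use the notation of Lemma 6. Let $u$ consist of the observations $x_{m,l}+Z_{m,l}/\sqrt s$ of the actual scene, for $0\le m<N$ and $l\le\Lambda$. Draw $\Pi'$ from the conditional law of $\Pi$ given $u$. Terms $o(1)$ below refer to $\sigma\to0$.

Fix $\epsilon\in(0,1)$ and a block $\mathcal B$ of length $\ell$ in the swath, with integer endpoints. Put $k=\lfloor(1-\epsilon)\rho\ell\rfloor$. Let $\mathcal E$ be the event that $\Pi'_{\mathcal B}$ has at most $2\rho\ell$ targets, and that at least $k$ targets of $\Pi_{\mathcal B}$ are within $\epsilon_s$ of one of them in all $q$ parameters. Lemma 6(b) gives $\mathbb P(\mathcal E)=1-o(1)$.

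If $\Pi_{\mathcal B}$ and $\Pi'_{\mathcal B}$ were independent, the number of such targets would be conditionally Poisson with mean at most $C\ell\epsilon_s^q$, because the marks have bounded density. Then $\mathcal E$ would have probability at most $(C\ell\epsilon_s^q)^k$. Data processing gives

$$I(\Pi_{\mathcal B};u)\ge I(\Pi_{\mathcal B};\Pi'_{\mathcal B})\ge\mathbb P(\mathcal E)\,k\log\frac1{C\ell\epsilon_s^q}-\log2=(1-\epsilon-o(1))\,d\ell\log s .$$

Disjoint blocks are independent, so $I(\Pi;u)\ge\sum_{\mathcal B}I(\Pi_{\mathcal B};u)$. On the other hand, the Gaussian maximum entropy bound gives

$$I(\Pi;u)\le I(\Pi;y\mid\mathcal A)+I(\Pi;u\mid y,\mathcal A)\le M\log\Big(1+\frac{C_0N}{M\sigma^2}\Big)+s\,\mathbb E\|\hat x-x\|^2 .$$

Divide by $N$ and let $N\to\infty$:

$$s\liminf_NN^{-1}\mathbb E\|\hat x-x\|^2\ge\big((1-\epsilon)d\gamma-\delta-o(1)\big)\log\sigma^{-2}.$$

Choose $\epsilon$ with $(1-\epsilon)d\gamma>\delta$. The right side then exceeds one for all small $\sigma$. ∎

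## V. Conclusion

For Poisson scenes of known law satisfying (5), a sum of chirps, one mixer and one uniform converter reach the least sample count at which stable recovery is possible. At low noise they keep asymptotically at least the fraction $1-qK/(2M)$ of the Nyquist-rate SNR, with no grid and no minimum separation.

We have not shown that one fixed number of tones serves all noise levels. Doppler and multiple receive channels also remain to be treated. In both, the residual power varies across the samples, so (9) must be replaced by a matrix-valued recursion.

## Appendix: Some Useful Lemmas

**Lemma 5.** *Let $\mathsf m_R(s)$ be the least mean squared error at bin $0$ of a denoiser of size $R$ applied to (6), and let $\eta^{(s)}$ attain it. Then $\mathsf m_R$ is continuous, nonincreasing and at most $\mathsf v$. The coefficients of $\eta^{(s)}$ are continuous in $s$, and $\mathsf m_R\downarrow\operatorname{mmse}$ as $R\to\infty$.*

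*Proof.* A finite window of $u$ has a density, so the Gram matrix of the monomials is positive definite. The normal equations depend continuously on $s$, which gives both continuity claims. The zero denoiser has error $\mathsf v$.

For $s'<s$, add independent noise to lower the SNR to $s'$, apply $\eta^{(s')}$, and average over the added noise. This is a denoiser of size $R$, and by Jensen's inequality its error is at most $\mathsf m_R(s')$.

By Campbell's formula, finite windows of $u$ have an exponential moment. Polynomials are therefore dense in the corresponding $L^2$ spaces, and martingale convergence gives the limit. ∎

For large $s$ put

$$\Lambda=\log s,\qquad \ell=\lceil\Lambda^{7/4}\rceil,\qquad G=\lceil\Lambda^{8/5}\rceil,\qquad U=\exp(\ell^{5/9}).$$

Then $G=o(\ell)$ and $U=s^{o(1)}$, while $e^{-cG^{2/3}}$ decays faster than every power of $s$. Constants below do not depend on $s$.

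**Lemma 6.** *Let $\Pi$ be the Poisson scene on an interval containing $[0,\ell)$, possibly the whole line. Let $u$ be a set of observations of the form (6) that includes those with $0\le m<\ell$ and $l\le\Lambda$. Draw $\Pi'$ from the conditional law of $\Pi$ given $u$, and let $x'$ be its profile. There is $\epsilon_s=s^{-1/2+o(1)}$ such that the following hold.*

(a) *$\mathbb E\|x_m-x'_m\|^4\le C\Lambda^2/s^2$ for $0\le m<\ell$.*

(b) *With probability $1-O(\ell^{-2})$, every target of $\Pi$ in $[G,\ell-G]$ agrees to within $\epsilon_s$, in all $q$ parameters, with a target of $\Pi'$ in $[0,\ell)$. On the same event, $(x_m-x'_m)_{2G\le m<\ell-2G}$ lies within $s^{-1+o(1)}$ of $\mathcal T$. Here $\mathcal T$ is the real span of the derivatives of $(x'_m)_{2G\le m<\ell-2G}$ with respect to the parameters of the targets of $\Pi'$ in $[0,\ell)$.*

*Proof.* Let $\check x_m=\sum_{l\le\Lambda}u_{m,l}b_l$. As $\omega$ is bounded, Taylor's formula puts $e(\omega p)$ within $O(1/s)$ of a polynomial of degree at most $\Lambda$. Hence $\mathbb E\|x_m-\check x_m\|^4\le C\Lambda^2/s^2$. The pairs $(\Pi,u)$ and $(\Pi',u)$ have the same law, so the same bound holds for $x'_m$. This proves (a).

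*Regular scenes.* Fix $\rho<\rho_1<|J|/2$, which (5) allows. Let

$$P(z)=\prod_{\Delta_j\in[0,\ell)}2\sin\frac{\pi(z-\Delta_j)}\ell,$$

and let $P_j$ omit the $j$th factor. Call a scene *regular* if:

1. It has at most $\rho_1\ell$ targets in $[0,\ell)$. They are $\ell^{-3}$-separated modulo $\ell$ and have $|\zeta_j|\ge1/U$.
2. For every integer $k$, $\sum_{\Delta_j\in[k,k+1)}|\zeta_j|\le U(1+k^2)$.
3. On $\mathbb R$, $|P|\le U$ and all $|P_j|\le U$. Also $|P_j(z)|\ge1/U$ whenever $\Delta_j$ is a zero of $P$ nearest to $z$ modulo $\ell$.

Conditions 1 and 2 fail with probability $O(\ell^{-2})$, by a Poisson tail bound and first moment estimates. For condition 3 consider

$$\mathcal L(z)=\sum_{\Delta_j\in[0,\ell)}\log\max\Big\{\Big|2\sin\frac{\pi(z-\Delta_j)}\ell\Big|,\ \ell^{-4}\Big\}.$$

Given their number, the terms are i.i.d. and bounded by $4\log\ell$. Their mean is $O(\ell^{-4})$, because $\int_0^1\log|2\sin\pi t|\,dt=0$. With at most $\rho_1\ell$ terms, $\mathcal L$ is periodic and $C\ell^4$-Lipschitz. Hoeffding's inequality on a grid of polynomial size gives $\sup|\mathcal L|\le\ell^{0.54}$ with probability $1-O(\ell^{-2})$.

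Under the separation in condition 1, only the factor of the nearest zero can be truncated. Removing one term changes $\mathcal L$ by at most $4\log\ell$, so condition 3 follows.

By this and (a), with probability $1-O(\ell^{-2})$ both scenes are regular and $\|x_m-x'_m\|\le U/\sqrt s$ for all $0\le m<\ell$. We work on this event. Primes refer to $\Pi'$.

*Test functions.* Fix $\chi_0$ with $\chi_0(0)=1$, the decay in (2), and spectrum within $|J|/2-\rho_1$ of the midpoint of $-J$. Take $\Delta_j\in[G,\ell-G]$ and put $\chi(z)=\chi_0(z-\Delta_j)S(z)$, where $S$ is $P_jP'$ or $P_jP'_k$.

The frequencies of $S$ lie in $[-\rho_1,\rho_1]$, so $\chi$ has spectrum in $-J$. Poisson summation and (2) give $\sum_{m\in\mathbb Z}\chi(m)\varphi(m-\Delta)=\chi(\Delta)$. Therefore

$$\sum_i\chi(\Delta_i)\mathbf a_i-\sum_i\chi(\Delta'_i)\mathbf a'_i=\sum_{m\in\mathbb Z}\chi(m)(x_m-x'_m).$$

On both sides, the terms outside $[0,\ell)$ total $O(1/s)$, by conditions 2 and 3 and the decay of $\chi_0$. So

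$$\Big\|\sum_{\Delta_i\in[0,\ell)}\chi(\Delta_i)\mathbf a_i-\sum_{\Delta'_i\in[0,\ell)}\chi(\Delta'_i)\mathbf a'_i\Big\|\le s^{-1/2+o(1)}. \tag{15}$$

*Matching.* With $S=P_jP'$, only target $j$ survives in (15). Conditions 1 and 3 give $|P'(\Delta_j)|\le s^{-1/2+o(1)}$, so $P'$ is not the empty product. If $\Delta'_k$ is its zero nearest to $\Delta_j$, then $|P'(\Delta_j)|\ge4|\Delta_j-\Delta'_k|_\ell/(\ell U)$. Since $\Delta_j$ is at least $G$ from the ends, $|\Delta_j-\Delta'_k|\le s^{-1/2+o(1)}$.

With $S=P_jP'_k$, only these two targets survive. We have $|\chi(\Delta_j)|\ge U^{-2}$, and Bernstein's inequality gives $|\chi(\Delta_j)-\chi(\Delta'_k)|\le CU^2|\Delta_j-\Delta'_k|$. With condition 2 this yields $\|\mathbf a_j-\mathbf a'_k\|\le s^{-1/2+o(1)}$.

If $q=4$, projecting off the direction of $\mathbf a'_k$ gives

$$\|\mathbf a_j-\mathbf a'_k\|^2\ge|\zeta_j|^2\Big(1-\Big|\int_0^1e((\omega_j-\omega'_k)p)\,dp\Big|^2\Big)\ge c|\zeta_j|^2\min\{1,|\omega_j-\omega'_k|^2\}.$$

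So the spatial frequencies, and then the amplitudes, also agree to within $s^{-1/2+o(1)}$. All these bounds are uniform, which defines $\epsilon_s$.

*Linearization.* Pair the targets of the two scenes in $[0,\ell)$ that agree to within $\epsilon_s$. By separation, each target has at most one partner. By the argument above and its mirror image, every target of either scene in $[G,\ell-G]$ has one.

Unpaired targets are at least $G$ from the bins $2G\le m<\ell-2G$, and contribute $O(1/s)$ there. For each pair, expand the difference of the two terms of (3) to first order about the parameters in $\Pi'$. The linear terms lie in $\mathcal T$. There are $O(\ell)$ pairs and bins, and the second derivatives are $O(U\ell^2)$, so the remainders total at most $s^{-1+o(1)}$. ∎
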